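# A Short Proof of the Refined Rate for Semiparametric Differential Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gu estimate the difference of two latent precision matrices by nonconvex penalization. Their main theorem bounds the Frobenius error by $O(\sqrt{s_1/n}+\sqrt{s_2\log d/n})$, where $s_1$ and $s_2$ count the large and small nonzero entries. We derive this bound, with the original constants and no sample size condition, from one first-order inequality and one variance computation. The same inequality gives the oracle property. The printed statement needs two corrections, concerning the meaning of the minimizer and the choice of one constant, and we show by examples that it fails without them.

## 1 Introduction

A differential graph records how the dependence among $d$ variables changes between two conditions. In the model of Xu and Gu [11], it is the difference $\Delta^*$ of the latent precision matrices of two transelliptical distributions. Their main result, Theorem 4.7, says that a nonconvex penalty removes the factor $\log d$ from the cost of estimating the large entries of $\Delta^*$.

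Our proof rests on two observations.

1. **The hypotheses already control the curvature.** Each large entry exceeds a multiple of the regularization parameter, and the total mass of $\Delta^*$ is bounded. This forces $s_1\sqrt{\log d/n}$ to be small, so entrywise bounds on the correlation matrices suffice.
2. **The score needs only a variance bound.** On the large entries, its squared norm is controlled by weighted sums of squared errors of Kendall's tau. The required failure probability is of order $1/s_1$, which Chebyshev's inequality provides.

Section 2 discusses earlier work, and Section 3 describes the model. The theorems are in Section 4, the examples in Section 5, and concluding comments in Section 6. The whole proof of the main theorem consists of Appendices A.1, B and C.

**Notation.** For a matrix $A$, let $\|A\|_{1,1}=\sum_{j,k}|A_{jk}|$ and $\|A\|_{\infty,\infty}=\max_{j,k}|A_{jk}|$. The Frobenius, spectral and maximum column sum norms are $\|A\|_F$, $\|A\|_2$ and $\|A\|_1$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The matrix $A_S$ agrees with $A$ on $S$ and vanishes elsewhere. The symbol $\lesssim$ hides an absolute constant.

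## 2 Related Work

Direct estimators of $\Delta^*$ with convex regularization appear in [12, 13]. Tugnait [8] treats nonconvex penalties for Gaussian data under an irrepresentability condition. The two-part rate, and the division into large and small entries, go back to Wang, Liu and Zhang [10].

The closest proof we know is the one in [11]. It uses restricted strong convexity, trigonometric identities for a $d^2\times d^2$ Kronecker product, a Taylor expansion and a covering argument. It also has two gaps. Its Lemma B.1 controls curvature on the support but is applied in all directions. Its inequality (C.7) applies a dimension-free Hoeffding bound to dependent statistics. Our proof of the main theorem needs no spectral concentration, Taylor expansion or covering, and assumes no lemma of [11].

Several ingredients are borrowed. Working with stationary points on an $\ell_1$ ball follows Loh and Wainwright [7]. Entrywise perturbation of a quadratic form is standard [9]. The reduction of a U-statistic to an independent sum is Hoeffding's [5]. The Gaussian splitting in our Lemma C.2 is that of Barber and Kolar [1, Lemma 4.5], who used it for linear forms in signs; see also [14].

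## 3 Semiparametric Differential Graph Models

### 3.1 Transelliptical Distribution

Let $n,d\ge2$, and let $\Sigma$ be a positive definite correlation matrix. A vector $X\in\mathbb R^d$ is transelliptical with latent correlation $\Sigma$ if $(f_j(X_j))_j$ has the law of $\xi\Sigma^{1/2}u$ for some increasing functions $f_j$. Here $u$ is uniform on the unit sphere and $\xi>0$ is independent of $u$.

Let $X'$ be an independent copy of $X$. The difference $\xi u-\xi'u'$ is rotation invariant and almost surely nonzero, so its direction is uniform. Hence, as in [1, 6],
$$v=\operatorname{sign}(X-X')\quad\text{has the law of}\quad\operatorname{sign}(Z),\qquad Z\sim N(0,\Sigma).$$
By Sheppard's formula, $T=\mathbb E\,vv^\top$ has entries $\tau_{jk}=\frac2\pi\arcsin\Sigma_{jk}$.

### 3.2 Kendall's tau Statistic

Given $n$ independent observations, let $\widehat T=(\widehat\tau_{jk})$ be the average of $\operatorname{sign}(X_i-X_{i'})\operatorname{sign}(X_i-X_{i'})^\top$ over $i<i'$. Put $\widehat\Sigma_{jk}=\sin(\frac\pi2\widehat\tau_{jk})$ and $E=\widehat\Sigma-\Sigma$. Then $|E_{jk}|\le\frac\pi2|\widehat\tau_{jk}-\tau_{jk}|$.

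### 3.3 The Estimator

We observe two independent samples of size $n$, with latent correlations $\Sigma_X,\Sigma_Y$ and precision matrices $\Theta_X,\Theta_Y$. The target $\Delta^*=\Theta_Y-\Theta_X$ satisfies $\Sigma_X\Delta^*\Sigma_Y=\Sigma_X-\Sigma_Y$. The objective is
$$F(\Delta)=\ell(\Delta)+\sum_{j,k}g_\lambda(\Delta_{jk}),\qquad \ell(\Delta)=\tfrac12\langle\Delta,\widehat\Sigma_X\Delta\widehat\Sigma_Y\rangle-\langle\Delta,\widehat\Sigma_X-\widehat\Sigma_Y\rangle,$$
where $g_\lambda(x)=\lambda|x|+h_\lambda(x)$ with $h_\lambda$ concave and differentiable. The domain $\mathcal D$ may be the symmetric matrices, on which $F$ is the objective (3.7) of [11]. It may also be all of $\mathbb R^{d\times d}$, which gives the vectorized problem (A.4) analyzed there.

Let $M$ be as in Assumption 4.2 below, and let $\mathbb B=\{\Delta\in\mathcal D:\|\Delta\|_{1,1}\le4M\}$. Call $\widehat\Delta\in\mathbb B$ *stationary* if
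$$\langle\nabla\ell(\widehat\Delta)+P,\ \widehat\Delta-D\rangle\le0\quad\text{for all }D\in\mathbb B,\tag{3.1}$$
where $P_{jk}=\lambda z_{jk}+h_\lambda'(\widehat\Delta_{jk})$ for some subgradient $z_{jk}$ of $|\cdot|$ at $\widehat\Delta_{jk}$. This is the usual first-order condition. Every local minimizer on $\mathbb B$ satisfies it, so stationary points exist by compactness.

## 4 Main Theory

The assumptions are those of [11].

**Assumption 4.1.** The eigenvalues of $\Sigma_X$ lie in $[\kappa_1,1/\kappa_1]$, and those of $\Sigma_Y$ in $[\kappa_2,1/\kappa_2]$. Also $\|\Sigma_X\|_1\le\sigma_X$, $\|\Sigma_Y\|_1\le\sigma_Y$, $\|\Theta_X\|_1\le\theta_X$ and $\|\Theta_Y\|_1\le\theta_Y$.

**Assumption 4.2.** The support $S$ of $\Delta^*$ has $s$ elements, and $\|\Delta^*\|_{1,1}\le M$.

**Assumption 4.3.** (a) $g_\lambda'(x)=0$ for $|x|\ge\nu>0$. (b) $h_\lambda(x)+\zeta_-x^2/2$ is convex. (c) $h_\lambda(0)=h_\lambda'(0)=0$. (d) $|h_\lambda'|\le\lambda$.

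Let $S_1=\{(j,k):|\Delta^*_{jk}|>\nu\}$, $S_2=S\setminus S_1$ and $s_i=|S_i|$. Define the constant
$$K=\sigma_X\sigma_Y\max\{\sigma_X\theta_X^2,\ \sigma_Y\theta_Y^2\}.$$

**Theorem 4.4 (main theorem).** Let Assumptions 4.1–4.3 hold with $M\ge1$ and $\zeta_-\le\kappa_1\kappa_2/2$. Let $\lambda=2CM\sqrt{\log d/n}$ with $C\ge320$. With probability at least $1-(1+K/M)/s_1$, which is at least $1-3/s_1$ when $M\ge K/2$, the following hold.

1. Every stationary point satisfies
$$\|\widehat\Delta-\Delta^*\|_F\le\frac{16\sqrt3\,\pi M}{\kappa_1\kappa_2}\sqrt{\frac{s_1}n}+\frac{10\pi MC}{\kappa_1\kappa_2}\sqrt{\frac{s_2\log d}n}.\tag{4.1}$$
2. Every stationary point is interior to $\mathbb B$. Thus a minimizer on $\mathbb B$ is a local minimizer of the unconstrained problem.
3. If $F$ is convex on $\mathcal D$, then unconstrained global minimizers exist and all satisfy (4.1).

When $s_1=0$, the probability is at least $1-d^{-2}$.

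**Remark 4.5.** Inequality (4.1) is exactly that of [11, Theorem 4.7], which requires the stronger condition $\zeta_-\le\kappa_1\kappa_2/4$. The case $s_2=0$ is the Frobenius bound of [11, Theorem 4.4]. Our statement departs from the printed one in two ways.

* The source takes a global minimizer and asserts that $F$ is convex. Part 3 covers that case. In general no global minimizer need exist (Proposition 5.1), and parts 1 and 2 still apply.
* The source puts no lower bound on $M$, and its claim is then false (Proposition 5.2). Since $M$ is only an upper bound and $K$ does not depend on $n$, $d$ or $s$, taking $M\ge\max\{1,K/2\}$ excludes no model.

The argument also yields the oracle property of [11, Theorems 4.4 and 4.6]. For this secondary result we do not track the numerical constant. Let $\widehat\Delta_O$ minimize $\ell$ over the space $\mathcal D_S$ of matrices in $\mathcal D$ supported on $S$, and put $\Lambda=\theta_X^2\theta_Y^2\sigma_X\sigma_Y$.

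**Theorem 4.6.** There is an absolute constant $C_0$ with the following property. In the setting of Theorem 4.4, suppose that
$$\min_{(j,k)\in S}|\Delta^*_{jk}|\ge\nu+C_0\Lambda M\sqrt{\log s/n},\qquad C\ge2C_0\Lambda\sigma_X\sigma_Y.$$
Then, with probability at least $1-2/s$, the only stationary point is $\widehat\Delta_O$, its support is $S$, and $\|\widehat\Delta_O-\Delta^*\|_{\infty,\infty}\le C_0\Lambda M\sqrt{\log s/n}$.

The oracle proof in [11] also needs $C$ to grow with $\Lambda$, in order to bound the oracle gradient by $\lambda/2$.

## 5 Examples

The matrix $\widehat\Sigma$ need not be positive semidefinite [1], and a bounded penalty cannot compensate for this.

**Proposition 5.1.** Fix any pair of Gaussian models, and append $n^2$ independent standard normal coordinates to each. This preserves Assumptions 4.1 and 4.2 with the same constants. Under Assumption 4.3, $\inf_{\mathcal D}F=-\infty$ with probability $1-O(1/n)$.

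Even when $F$ is convex, no value of $M$ works for all models.

**Proposition 5.2.** For any $M,C>0$, there is a Gaussian model satisfying Assumptions 4.1 and 4.2 with the following property. Use the minimax concave penalty with $\zeta_-=\kappa_1\kappa_2/4$ and $\lambda=2CM\sqrt{\log d/n}$. For all large $n$, with probability greater than $3/s_1$, the function $F$ is strictly convex and its minimizer violates (4.1).

Both are proved in Appendix D. Neither is used in the proofs of the theorems.

## 6 Conclusions

The refined rate follows from entrywise concentration and a variance bound for quadratic forms in Gaussian signs. No sample size condition is needed, because the assumptions on the penalty and on $\Delta^*$ already limit the number of large entries.

## A Proof of Main Theorems

### A.1 Proof of Theorem 4.4

Put
$$\rho=\kappa_1\kappa_2\le1,\qquad m=\lfloor n/2\rfloor\ge n/3,\qquad\epsilon=\frac{\lambda}{64M}\ge10\sqrt{\frac{\log d}n}.$$

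**The number of large entries.** The function $h_\lambda'$ is nonincreasing and $\zeta_-$-Lipschitz, so $\lambda=|h_\lambda'(\nu)|\le\zeta_-\nu$. Since $s_1\nu\le M$,
$$\epsilon s_1\le\zeta_-/64\le\rho/128.\tag{A.1}$$
In particular, $s_1\le\sqrt n/1000\le m/4$.

**Entrywise errors.** Let $\overline T=\frac1m\sum_{i=1}^mv_iv_i^\top$, where the $v_i$ are independent copies of $v$. Each ordering of the sample gives $m$ disjoint consecutive pairs, and so a copy of $\overline T$. The average of these copies is $\widehat T$. By Jensen's inequality,
$$\mathbb E\,\phi(\widehat T)\le\mathbb E\,\phi(\overline T)\quad\text{for every convex }\phi.\tag{A.2}$$
Taking squares gives $\mathbb E E_{jk}^2\le\pi^2/(4m)$. Taking exponentials gives Hoeffding's bound $\mathbb P(|\widehat\tau_{jk}-\tau_{jk}|>t)\le2e^{-mt^2/2}$. Choose $t=2\epsilon/\pi$ and sum over the $d(d-1)$ distinct off-diagonal statistics of the two samples. The event
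$$\mathcal E=\{\|E_X\|_{\infty,\infty}\le\epsilon,\ \|E_Y\|_{\infty,\infty}\le\epsilon\}$$
then fails with probability at most $2d^{-4}\le1/(2d^2)$.

Define the self-adjoint maps $QU=\Sigma_XU\Sigma_Y$ and $RU=\widehat\Sigma_XU\widehat\Sigma_Y-QU$. Then $Q\succeq\rho I$ and
$$\nabla\ell(D)=Q(D-\Delta^*)+RD-E_X+E_Y.\tag{A.3}$$
Let $W=\nabla\ell(\Delta^*)$. All true and estimated correlations lie in $[-1,1]$, so on $\mathcal E$,
$$\|RU\|_{\infty,\infty}\le2\epsilon\|U\|_{1,1},\qquad\|W\|_{\infty,\infty}\le4M\epsilon=\lambda/16.\tag{A.4}$$

**Conclusion.** On $\mathcal E$, Lemma B.1(i) with $D=\Delta^*$ and the Cauchy–Schwarz inequality give
$$\|\widehat\Delta-\Delta^*\|_F\le\frac3\rho\big(\|W_{S_1}\|_F+2\lambda\sqrt{s_2}\big).$$
Lemma B.2 bounds $\|W_{S_1}\|_F$ by $5\sqrt3\,\pi M\sqrt{s_1/n}$, which proves (4.1). The total failure probability is at most
$$\frac1{2d^2}+\frac2m+\frac K{Ms_1}\le\frac{1+K/M}{s_1}.$$
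If $s_1=0$, only $\mathcal E$ is needed.

Part 2 is Lemma B.1(ii). If $F$ is convex, an interior minimizer on $\mathbb B$ is global. The set of global minimizers is then convex, meets $\mathbb B$, and avoids its boundary by part 2. It therefore lies in $\mathbb B$, which proves part 3. ∎

### A.2 Proof of Theorem 4.6

We check that Lemma B.1(i) applies with $D=\widehat\Delta_O$. We may assume $s\ge3$, so that $S=S_1$. Put $\eta=\sqrt{\log s/n}\le\epsilon$. By (A.1), $s\eta\le1$.

On $\mathcal E$, (A.1) and (A.4) give $Q+R\succeq\frac\rho2I$ as a quadratic form on $\mathcal D_S$. So $D$ exists and is unique, and $U=D-\Delta^*$ satisfies
$$\frac{\rho}{2s}\|U\|_{1,1}^2\le\frac\rho2\|U\|_F^2\le-\langle W,U\rangle\le4M\epsilon\|U\|_{1,1}.$$
Hence $\|U\|_{1,1}\le M/16$ and $\|D\|_{1,1}\le2M$.

For $(j,k)\in S$, let $A\in\mathcal D_S$ be the nonrandom matrix with $\langle A,QV\rangle=V_{jk}$ for all $V\in\mathcal D_S$. Since $Q\succeq(\theta_X\theta_Y)^{-1}I$, taking $V=A$ shows that $\|A\|_F\le\theta_X\theta_Y$. From $\langle A,\nabla\ell(D)\rangle=0$ and (A.3),
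$$|U_{jk}|\le|\langle A,E_X-E_Y\rangle|+2M\|(RA)_S\|_{\infty,\infty}.\tag{A.5}$$

Let $J$ be the set of indices occurring in $S$. As $S$ is symmetric, $|J|\le s$. By Hoeffding's bound, each error $\widehat\tau_{pq}-\tau_{pq}$ with $p,q\in J$ is at most $6\eta$ in absolute value, except with probability $2s^{-6}$. Suppose all these bounds hold. For either sample, and any fixed $H$ with at most $s$ nonzero entries, all in $J\times J$, Taylor's theorem gives
$$|\langle H,E\rangle-\langle H',\widehat T-T\rangle|\lesssim\sqrt s\,\eta^2\|H\|_F,\qquad H'_{pq}=\tfrac\pi2\cos(\tfrac\pi2\tau_{pq})H_{pq}.$$

Bernstein's inequality [2] concerns a mean of $m$ independent centered variables bounded by $b$, with variance at most $a$. Its absolute value exceeds $\sqrt{2at/m}+bt/m$ with probability at most $2e^{-t}$. This is a Chernoff bound, so (A.2) transfers it to $\langle H',\widehat T-T\rangle$. We may take $b=\pi\sqrt s\|H\|_F$ and, by Lemma C.2, $a=\pi^2\sigma^2\theta\|H\|_F^2$. With $t=6\log s$ we obtain
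$$|\langle H,E\rangle|\lesssim\sigma\sqrt\theta\,\|H\|_F\,\eta,\tag{A.6}$$
outside a further event of probability $2s^{-6}$.

For $(p,q)\in S$,
$$(RA)_{pq}=\langle e_p(A\Sigma_Ye_q)^\top,E_X\rangle+\langle A^\top\Sigma_Xe_pe_q^\top,E_Y\rangle+(E_XAE_Y)_{pq}.$$
The last term is $O(\sqrt s\,\eta^2\|A\|_F)$. Apply (A.6) to the other two terms and to $H=A$. Then (A.5) gives $\|U\|_{\infty,\infty}\le C_0\Lambda M\eta$. Besides $\mathcal E^c$, we have excluded at most $6s^2$ events, of total probability at most $12s^{-4}\le1/s$.

It follows that $|D_{jk}|\ge\nu$ on $S$. By (A.3), (A.4) and $\eta\le\sqrt{2\log d/n}$,
$$\|\nabla\ell(D)\|_{\infty,\infty}\le\sigma_X\sigma_YC_0\Lambda M\eta+6M\epsilon\le\Big(\frac{\sqrt2}4+\frac3{32}\Big)\lambda<\frac\lambda2.$$
So Lemma B.1(i) applies. Its right side vanishes, because $S_2$ is empty and $\nabla\ell(D)\perp\mathcal D_S$. Hence $\widehat\Delta=D$. ∎

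## B Lemmas in the Proof of Main Theorems

**Lemma B.1.** On $\mathcal E$, every stationary point $\widehat\Delta$ has the following properties.

(i) Let $D\in\mathbb B$ be supported on $S$, with $|D_{jk}|\ge\nu$ on $S_1$ and $\|\nabla\ell(D)\|_{\infty,\infty}\le\lambda/2$. Then $U=\widehat\Delta-D$ satisfies
$$\frac\rho3\|U\|_F^2\le-\langle\nabla\ell(D),U_{S_1}\rangle+2\lambda\|U_{S_2}\|_{1,1}.$$

(ii) $\|\widehat\Delta\|_{1,1}<4M$.

*Proof.* Since $\nabla\ell(\widehat\Delta)=\nabla\ell(D)+QU+RU$, (3.1) and (A.4) give
$$\rho\|U\|_F^2+\langle P,U\rangle+\langle\nabla\ell(D),U\rangle\le2\epsilon\|U\|_{1,1}^2.\tag{B.1}$$
Let $x,u,p$ be corresponding entries of $D,U,P$. Then
$$pu\ge\begin{cases}-\lambda|u|&\text{always},\\-\zeta_-u^2&\text{if }|x|\ge\nu,\\\lambda|u|-\zeta_-|x+u||u|&\text{if }|u|>|x|.\end{cases}\tag{B.2}$$
The first line holds because $h_\lambda'(y)$ has sign opposite to $y$ and size at most $\lambda$, so $|p|\le\lambda$. For the second, write $pu=(p-g_\lambda'(x))u$ and use monotonicity of the subgradient of $|\cdot|$. In the third case, $x+u$ has the sign of $u$.

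(i) Let $t=\|U_{S_1^c}\|_{1,1}$. Use the three lines of (B.2) on $S_2$, $S_1$ and $S^c$ respectively. This gives
$$\langle P,U\rangle\ge\lambda t-2\lambda\|U_{S_2}\|_{1,1}-\tfrac\rho2\|U\|_F^2.$$
Also $\langle\nabla\ell(D),U\rangle\ge\langle\nabla\ell(D),U_{S_1}\rangle-\lambda t/2$. Finally, $\|U\|_{1,1}\le8M$ and (A.1) give
$$2\epsilon\|U\|_{1,1}^2\le2\epsilon\big(\|U_{S_1}\|_{1,1}^2+16Mt\big)\le\tfrac\rho{64}\|U\|_F^2+\lambda t/2.$$
Substitute these three bounds into (B.1). The terms in $t$ cancel, and (i) follows.

(ii) Take $D=\Delta^*$, so that $\|U\|_{1,1}\le5M$. The first and third lines of (B.2) imply $pu\ge\lambda|u|-2\lambda|x|-\rho u^2$ for every entry. Thus (B.1) gives
$$\lambda\|U\|_{1,1}-2\lambda M\le(\lambda/16+10M\epsilon)\|U\|_{1,1}\le\tfrac\lambda4\|U\|_{1,1}.$$
Hence $\|U\|_{1,1}<3M$. ∎

**Lemma B.2.** If $s_1\ge1$, then $\|W_{S_1}\|_F\le5\pi M\sqrt{s_1/m}$, except with probability at most $2/m+K/(Ms_1)$.

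*Proof.* Put $B=I-\Delta^*\Sigma_Y=\Theta_X\Sigma_Y$ and $B'=I+\Delta^*\Sigma_X=\Theta_Y\Sigma_X$. Expanding (A.3) gives
$$W=-E_XB+(E_YB')^\top+E_X\Delta^*E_Y.$$
The first expression for $B$ bounds its absolute column sums by $1+M\le2M$. The second bounds its absolute row sums by $\theta_X\sigma_Y$. By Cauchy–Schwarz,
$$\|(E_XB)_{S_1}\|_F^2\le2M\sum_{j,p}w_{jp}(E_X)_{jp}^2,\qquad w_{jp}=\sum_{k:(j,k)\in S_1}|B_{pk}|.$$
These weights are at most $\theta_X\sigma_Y$ and sum to at most $2Ms_1$. Lemma C.1 gives $\|(E_XB)_{S_1}\|_F\le2\pi M\sqrt{s_1/m}$, except with probability $1/(2m)+K/(2Ms_1)$. Since $S_1$ is symmetric, the second term obeys the same bound.

By Minkowski's inequality and the independence of the samples, each entry of $E_X\Delta^*E_Y$ has $L^2$ norm at most $\pi^2M/(4m)$. Markov's inequality gives $\|(E_X\Delta^*E_Y)_{S_1}\|_F\le\pi M\sqrt{s_1/m}$, except with probability $\pi^2/(16m)<1/m$. Adding the three bounds proves the lemma. ∎

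## C Auxiliary Lemmas

Here we consider one sample, with $\|\Sigma\|_1\le\sigma$ and $\|\Sigma^{-1}\|_1\le\theta$. The eigenvalues of $\Sigma$ then lie in $[1/\theta,\sigma]$.

**Lemma C.1.** If $0\le w_{jk}\le\omega$ and $\sum w_{jk}\le r$, where $r>0$, then
$$\mathbb P\Big(\sum_{j,k}w_{jk}E_{jk}^2>\frac{\pi^2r}m\Big)\le\frac1{2m}+\frac{\sigma^2\theta\omega}r.$$

*Proof.* Let $V$ be the centered vector with coordinates $\sqrt{w_{jk}}(v_jv_k-\tau_{jk})$, and let $\Gamma$ be its covariance. Then $\|V\|^2\le4r$ and $\operatorname{tr}\Gamma\le r$. Lemma C.2 gives $\|\Gamma\|_2\le4\sigma^2\theta\omega$.

For independent copies $V_i$, put $N=\|V_1+\dots+V_m\|^2/m$, so that $\mathbb EN\le r$. The inner products $\langle V_i,V_{i'}\rangle$ with $i\le i'$ are pairwise uncorrelated. Therefore
$$\operatorname{Var}N\le\frac{\mathbb E\|V\|^4}m+2\operatorname{tr}\Gamma^2\le\frac{4r^2}m+8\sigma^2\theta\omega r.$$
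Let $\widehat N=m\sum w_{jk}(\widehat\tau_{jk}-\tau_{jk})^2$. The function $(\widehat N-r)_+^2$ is convex in $\widehat T$, so (A.2) gives
$$\mathbb E(\widehat N-r)_+^2\le\mathbb E(N-r)_+^2\le\operatorname{Var}N.$$
The event in the lemma implies $\widehat N>4r$. Its probability is thus at most $\operatorname{Var}N/(9r^2)$. ∎

The last lemma uses two textbook inequalities [2, Chapter 3].

* *Efron–Stein.* For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_jf$, where $\operatorname{Var}_j$ is the variance in the $j$th variable alone.
* *Gaussian Poincaré.* For a Gaussian vector $H$ and smooth $f$, $\operatorname{Var}f(H)\le\|\operatorname{Cov}H\|_2\,\mathbb E\|\nabla f(H)\|^2$.

**Lemma C.2.** For every matrix $A$, $\operatorname{Var}(v^\top Av)\le4\sigma^2\theta\|A\|_F^2$.

*Proof.* Symmetrize $A$ and delete its diagonal. This preserves the variance and does not increase $\|A\|_F$. Write $v=\operatorname{sign}(H+G/\sqrt\theta)$, with independent $H\sim N(0,\Sigma-I/\theta)$ and $G\sim N(0,I)$.

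Given $H$, the signs are independent, with means $\mu_j=2\Phi(\sqrt\theta H_j)-1$, where $\Phi$ is the standard normal distribution function. The form $v^\top Av$ is affine in $v_j$ with slope $2(Av)_j$. So Efron–Stein gives
$$\mathbb E\operatorname{Var}(v^\top Av\mid H)\le4\,\mathbb E\|Av\|^2.$$
The conditional mean is $\mu^\top A\mu$, and $|d\mu_j/dH_j|\le\sqrt\theta$. The Poincaré and Jensen inequalities give
$$\operatorname{Var}(\mu^\top A\mu)\le(\sigma-1/\theta)\,4\theta\,\mathbb E\|A\mu\|^2\le4(\sigma\theta-1)\,\mathbb E\|Av\|^2.$$
Adding, $\operatorname{Var}(v^\top Av)\le4\sigma\theta\operatorname{tr}(ATA)$. Finally, $|\tau_{jk}|\le|\Sigma_{jk}|$ implies $\|T\|_2\le\|T\|_1\le\sigma$. ∎

## D Proofs for the Examples

*Proof of Proposition 5.1.* Restrict all matrices to the $p=n^2$ appended coordinates. The matrix $\widehat T_X$ has rank at most $\binom n2$, so its kernel has dimension at least $p/2$. Write
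$$\widehat\Sigma_X=\tfrac\pi2\widehat T_X-(\tfrac\pi2-1)I+L,$$
where $L_{jj}=0$ and $|L_{jk}|\le|\widehat\tau_{jk}|^3$. Hoeffding's bound gives $\mathbb E\|L\|_F^2=O(p^2/n^3)=O(p/n)$. If $\widehat\Sigma_X\succeq0$, then $L\succeq I/2$ as a form on that kernel, so $\|L\|_F^2\ge p/8$. This has probability $O(1/n)$.

Otherwise, use the first sample to choose a unit vector $u$ with $u^\top\widehat\Sigma_Xu<0$. The entries of $\widehat\Sigma_Y$ above the diagonal are centered and uncorrelated, by symmetry under flipping the sign of a coordinate. Given $u$, the variable $u^\top\widehat\Sigma_Yu$ therefore has mean $1$ and variance $O(1/n)$. It is positive with probability $1-O(1/n)$. The penalty is bounded, so in that case $F(tuu^\top)\to-\infty$ as $t\to\infty$. ∎

*Proof of Proposition 5.2.* Let $Z_1,\dots,Z_4$ be jointly standard normal with pairwise correlation $-1/3$, so that they sum to zero. Repeat each of them $d/4$ times, and call the resulting correlation matrix $\Sigma_0$. For $0<t<1/d$, put $\Sigma_t=(1-t)\Sigma_0+tI$. Its spectrum lies in $[t,1/t]$, and $u=\mathbf 1/\sqrt d$ is an eigenvector with eigenvalue $t$.

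Take $\Sigma_X=\Sigma_t$. By the central limit theorem for U-statistics and the delta method [3, Chapters 3 and 12], $\sqrt n\,u^\top E_Xu$ has a centered normal limit with variance
$$a_t=4\operatorname{Cov}\big(\phi_t(X-X'),\phi_t(X-X'')\big),\qquad\phi_t(x)=\frac\pi{2d}\sum_{j,k}\sqrt{1-(\Sigma_t)_{jk}^2}\,\operatorname{sign}(x_jx_k).$$
Here $X,X',X''$ are independent $N(0,\Sigma_t)$ vectors. By dominated convergence, $a_t\to a_0$ as $t\to0$. Direct substitution gives $a_0=c^2d^2$, where $c^2$ is a positive absolute multiple of $\operatorname{Var}\psi(Z)$ and
$$\psi(z)=\mathbb E\Big(\sum_{j=1}^4\operatorname{sign}(z_j-Z_j)\Big)^2.$$
The function $\psi$ is continuous on the hyperplane $\sum z_j=0$. It tends to $0$ along the ray through $(1,1,-1,-1)$ and to $4$ along the ray through $(3,-1,-1,-1)$. Hence $c>0$. Fix $t$ with $a_t\ge c^2d^2/4$.

Choose a correlation matrix $\Sigma_Y$ so close to $\Sigma_X$ that $\kappa_1=\kappa_2=t/2$ is admissible and $\|\Delta^*\|_{1,1}\le M$. Each entry of $\Sigma_Y^{-1}$ is a nonconstant rational function of the correlations, so a generic choice makes every entry of $\Delta^*$ nonzero. The minimax concave penalty [4] has $\nu=\lambda/\zeta_-\to0$, so $s_1=d^2$ and $s_2=0$ for large $n$.

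With probability tending to one, $F$ is strictly convex and all entries of $\widehat\Sigma_Y^{-1}-\widehat\Sigma_X^{-1}$ exceed $\nu$ in magnitude. The gradient of $F$ vanishes at this matrix, so it is the minimizer $\widehat\Delta$. By the delta method and independence, $\sqrt n\,u^\top(\widehat\Delta-\Delta^*)u$ has a centered normal limit with standard deviation at least $cd/(2t^2)$.

Inequality (4.1) would bound its absolute value by $64\sqrt3\,\pi Md/t^2$. So (4.1) fails with asymptotic probability at least $\mathbb P(|N(0,1)|>128\sqrt3\,\pi M/c)$. This positive number does not depend on $d$, and it exceeds $3/s_1=3/d^2$ when $d$ is chosen large enough. ∎
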